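# Optimal Confidence Sequences for Heavy-Tailed Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a confidence sequence for the mean of i.i.d. observations can shrink when only a bound on the $p$-th central moment is known, for $1<p<2$. Existing constructions exceed the fixed-sample width $(\log(1/\delta)/n)^{1-1/p}$ by a factor involving $\log\log n$. We give a confidence sequence with no such factor, whose leading constant is the optimal fixed-sample one as $\delta\to0$. For each fixed $\delta$, we then give a necessary and sufficient condition for an asymptotic width to be attainable, as a function of the unused part $s$ of the moment bound. In the worst case over $s$, validity at all times costs nothing. The iterated logarithm survives only as $\log\log(1/s)$, and we find its exact constant. Finally, we show that deterministic widths must involve $\log\log n$ when the observations are independent but not identically distributed.

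## 1 Introduction

This paper concerns the estimation of a mean from data that are monitored continuously. A learner sees independent samples $X_1,X_2,\dots$ from an unknown distribution, and reports an interval $C_n$ after each of them. The intervals form a *confidence sequence* at level $\delta$ if, with probability at least $1-\delta$, all of them contain the mean. The learner may then stop at any data-dependent time. Her goal is to make the intervals short.

Confidence sequences were introduced by Darling and Robbins (1967); see Howard et al. (2021) for a modern account. With finite variance, the law of the iterated logarithm forces a width of order $\sqrt{\log\log n/n}$ (see also Farrell, 1964). Wang and Ramdas (2023) attain this order given only a variance bound. Ramdas and Martinez-Taboada (2026) study the sharp constant for a fixed distribution and a fixed $\delta$.

Financial losses, network delays and importance weights may have infinite variance. Fix $p\in(1,2)$, and write $q=p/(p-1)$ and $L=\log(1/\delta)$. After rescaling, the standard model for such data is

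$$\mathcal L=\{\nu:\ \mathbb E_\nu|X-m(\nu)|^p\le1\},$$

where $m(\nu)$ is the mean of $\nu$. At a fixed sample size, the optimal error is of order $(L/n)^{1/q}$ (Bubeck et al., 2013; Devroye et al., 2016). Extending Catoni (2012), Lee et al. (2020) and Bhatt et al. (2022a) obtain the leading constant

$$c_p=\sqrt p\,(2-p)^{1/p-1/2}.$$

Van Parys and Zwart (2026) prove that it is optimal as $\delta\to0$.

Less is known about validity at all times. Bhatt et al. (2022b) ask how fast a confidence sequence for i.i.d. data from $\mathcal L$ can shrink. They, and Wang and Ramdas (2023), obtain the rate $n^{-1/q}$ up to logarithmic factors. Wei et al. (2024) and Whitehouse et al. (2024) improve this to $(\log\log n/n)^{1/q}$, and the latter describe the iterated logarithm as the price of being tight at every $n$. We know of no lower bound for $p<2$ beyond the fixed-sample one.

We settle the question with three results.

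- We construct a confidence sequence whose half-width is at most $(c_p+o(1))(L/n)^{1/q}$ on every sample path, for all $n\gg L$, as $\delta\to0$.
- For fixed $\delta$, we characterize the attainable limits of $n^{1/q}$ times the radius. For $\delta\le1/e$, the best worst-case limit is exactly $L^{1/q}$, both for confidence sequences and for ordinary confidence intervals.
- We show that deterministic widths cannot avoid $\log\log n$ without identical distributions. The earlier constructions remain valid under martingale dependence, which explains why they lose a factor.

Our starting point is the work of Agrawal, Juneja and Koolen (2021) on heavy-tailed bandits. They build their index from the $\mathrm{KL}_{\inf}$ functional that appears in the lower bound, and control it by a mixture of supermartingales indexed by its two dual variables. Their threshold grows like $2\log n$. In a variant, they lower the threshold by slightly enlarging the moment bound. We show that for $p<2$ this enlargement permits a threshold that does not depend on $n$ at all.

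The reason is that dual variables of different magnitudes react to different parts of the tail, and these parts share one moment bound. Their error probabilities are therefore summable. The same summation underlies the strong law of Marcinkiewicz and Zygmund (1937), whose non-asymptotic forms (Ruf and Waudby-Smith, 2025) control the sample mean with polynomial tails. Section 3.4 shows that it yields the order of our bound cheaply, though not the constants.

**Roadmap:** Section 2 states the lower bound. Section 3 gives the procedures, with their guarantees in Section 3.1. Section 3.2 treats non-identical distributions, Section 3.3 proves the upper bounds, and Section 3.4 compares with median-of-means. Section 4 concludes. The remaining proofs are in the appendices.

## 2 Background and the lower bound

Let $\delta\in(0,1)$, and let $C_n$ be an interval computed from $X_1,\dots,X_n$. We call $(C_n)$ a *confidence sequence* if

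$$\mathbb P_\nu\big(m(\nu)\in C_n\text{ for all }n\big)\ge1-\delta\quad\text{for all }\nu\in\mathcal L.$$

We speak of *confidence intervals* if coverage is required only for each $n$ separately.

Let $r_n$ be the half-width of $C_n$, and let $R_n=\sup_{u\in C_n}|u-m(\nu)|$ be its *radius* about the true mean. Both are zero if $C_n$ is empty. The *slack* of $\nu\in\mathcal L$ is

$$s(\nu)=1-\mathbb E_\nu|X-m(\nu)|^p.$$

A *profile* is a continuous function $w:[0,1]\to[0,\infty)$. It is *attainable* by confidence sequences if, for every $\eta>0$, some confidence sequence satisfies

$$\limsup_{n\to\infty}n^{1/q}R_n\le w(s(\nu))+\eta\quad\text{almost surely, for every }\nu\in\mathcal L.\tag{1}$$

Attainability by confidence intervals is defined in the same way.

The difficulty of ruling out a candidate mean $u$ is measured by

$$\mathrm{KL}^B_{\inf}(\nu,u)=\inf\{\mathrm{KL}(\nu,\kappa):\ m(\kappa)=u,\ \mathbb E_\kappa|X-u|^p\le B\}.$$

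To motivate the bound below, add to $\nu$ an atom of small mass $\pi$ at a large distance $y$. This moves the mean by $d=\pi y$ and uses slack $b\approx\pi y^p$. It costs divergence about $\pi=d^q/b^{q-1}$.

If $d=w(s)n^{-1/q}$, the atom is absent from $n$ samples with probability about $\exp(-w(s)^q/b^{q-1})$, and the interval then fails. Any remaining slack can be spent on a second atom, which causes a failure at a much later time. This leads to the functional

$$V(w)=\sup\left\{1-\prod_{i=1}^k\left(1-\exp\Big(-\frac{w(s_i)^q}{(s_i-s_{i+1})^{q-1}}\Big)\right)\right\},\tag{2}$$

where the supremum is over all $k\ge1$ and all chains $1\ge s_1>\dots>s_{k+1}\ge0$.

**Theorem 1.** *If $w$ is attainable by confidence sequences, then $V(w)\le\delta$. If $w$ is attainable by confidence intervals, then $w(s)\ge s^{1/p}L^{1/q}$ for all $s$.*

The proof is in Appendix B.

## 3 The algorithm

For $B>1$ and $\lambda=(\lambda_1,\lambda_2)$, let

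$$g_\lambda(y)=1+\lambda_1y+\lambda_2(|y|^p-B),\qquad\mathcal R_B=\{\lambda\in\mathbb R\times[0,\infty):\ g_\lambda\ge0\text{ on }\mathbb R\}.$$

The set $\mathcal R_B$ is closed and convex. Evaluating $g_\lambda$ at $0$ and $\pm1$ shows that it is bounded. Define

$$Z_n(u)=\max_{\lambda\in\mathcal R_B}\sum_{i=1}^n\log g_\lambda(X_i-u).\tag{3}$$

By the duality of Agrawal, Juneja and Glynn (2020), which extends Honda and Takemura (2010), this is $n\,\mathrm{KL}^B_{\inf}$ at the empirical distribution. Our proofs use only the form (3).

> **Algorithm 1: $\mathrm{KL}_{\inf}$-CS$(p,\delta)$**
>
> **Initialization:** Let $x\ge9$ solve $10^4x^4e^{-x}=(2-p)\delta$. Set $B=1+9/x$.
>
> **At time $n$:** Report the smallest closed interval containing $\{u:Z_n(u)<x\}$.

For fixed $p$, the threshold is $x=L+4\log L+O(1)$ as $\delta\to0$.

Our second procedure is designed for fixed $\delta$. It follows the lower bound directly, using an estimate of the slack, provided that the sample contains no large outlier. Let $\bar X_n$ be the sample mean, and let

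$$\hat s_n=\Big(1-\frac1n\sum_{i=1}^n|X_i-\bar X_n|^p\Big)_+.$$

> **Algorithm 2: Slack-CS$(p,w,\eta,\varepsilon,n_0)$**
>
> **At time $n$:** Call $n$ *quiet* if $n\ge n_0$ and $\max_{i\le n}X_i-\min_{i\le n}X_i\le\varepsilon n^{1/p}/2$.
>
> If $n$ is quiet, report the closed interval $\bar X_n\pm(w(\hat s_n)+5\eta)n^{-1/q}$. Otherwise report $\mathbb R$.

### 3.1 Main results

The first result is a finite-time bound.

**Theorem 2.** *$\mathrm{KL}_{\inf}$-CS is a confidence sequence. Let $h_n=c_p(x/n)^{1/q}$. On every sample path, and for every $n$ with $h_n<1$,*

$$r_n\le\Big(1+\frac9x\Big)^{1/p}\frac{h_n}{1-h_n}.$$

In particular, $r_n\le(c_p+o(1))(L/n)^{1/q}$ as $\delta\to0$, uniformly over $n\ge L^2$. No deterministic bound on the half-width has a smaller constant, even for confidence intervals. This is the lower bound of van Parys and Zwart (2026), which we recall in Appendix B.

The second result is the converse of Theorem 1, for every $\delta\in(0,1)$.

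**Theorem 3.** *A profile $w$ is attainable by confidence sequences if and only if $V(w)\le\delta$. It is attainable by confidence intervals if and only if $w(s)\ge s^{1/p}L^{1/q}$ for all $s$. In both cases it is attained by Slack-CS.*

**Corollary 4.** *Let $\delta\le1/e$.*

1. *The profile $w(s)=s^{1/p}\big(\log\frac1{\delta s}\big)^{1/q}$ is attainable by confidence sequences, and its maximum is $L^{1/q}$. No profile with a smaller maximum is attainable, even by confidence intervals.*
2. *Every profile attainable by confidence sequences satisfies*
$$\limsup_{s\to0}\frac{w(s)}{s^{1/p}(\log\log(1/s))^{1/q}}\ge1.$$
*For some such profile, the ratio converges to $1$.*

The proof is in Appendix C. The constant $1$ in the first part is smaller than $c_p$. This is consistent with Theorem 2: in (1) the distribution is held fixed, while the distributions that force $c_p$ change with $n$.

### 3.2 Necessity of identical distributions

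If the distribution may change over time, the moment bound can be spent afresh at every scale.

**Proposition 5.** *Let $\delta<1/2$. Suppose that $(C_n)$ covers the mean at all times with probability at least $1-\delta$ whenever the $X_t$ are independent, have laws in $\mathcal L$, and share a common mean. If $r_n\le\bar r_n$ for a deterministic sequence $\bar r_n$, then*

$$\limsup_{n\to\infty}\ \bar r_n\Big(\frac n{\log\log n}\Big)^{1/q}\ge\frac12.$$

The proof is in Appendix D. Thus the order in $n$ obtained by Whitehouse et al. (2024) is optimal in their martingale model, and is not optimal for i.i.d. data.

### 3.3 Coverage and width analysis

The coverage of $\mathrm{KL}_{\inf}$-CS rests on the following inequality, proved in Appendix A.

**Proposition 6.** *For $\nu\in\mathcal L$, $x\ge9$ and $B=1+9/x$,*

$$\mathbb P_\nu\big(\exists n:\ Z_n(m(\nu))\ge x\big)\le\frac{10^4x^4}{2-p}\,e^{-x}.$$

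#### 3.3.1 Proof of Theorem 2

Coverage follows from Proposition 6 and the choice of $x$. For the width, we use the pairing behind Catoni-type estimators. Let $\theta_*>0$ be given by

$$\theta_*^2=\min_{z>0}\big(2z^{p-2}+z^{2p-2}\big)=q(q-2)^{1-2/p},$$

where the minimum is at $z^p=q-2$. The functions $\psi_\pm(z)=1\pm\theta_*z+|z|^p$ satisfy $\psi_+\psi_-\ge1$. Their sum is positive, so both are positive.

Suppose that $Z_n(u_0-r)<x$ and $Z_n(u_0+r)<x$ for some $u_0$ and $r>0$. Put $u=u_0-r$ and $\sigma=B^{1/p}$. By convexity,

$$|y-u_0|^p\le(|y-u|+r)^p\le(\sigma+r)^{p-1}\big(\sigma^{1-p}|y-u|^p+r\big).$$

Hence, for $\tau>0$, the function $\psi_+(\tau(y-u_0))$ is at most $\alpha+\theta_*\tau(y-u)+a|y-u|^p$, where $\alpha,a>0$ and

$$\alpha+aB=1-\theta_*\tau r+\tau^p(\sigma+r)^p.$$

After division by $\alpha+aB$, this upper bound equals $g_\lambda(y-u)$ for some $\lambda\in\mathcal R_B$. Therefore

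$$\sum_{i=1}^n\log\psi_+(\tau(X_i-u_0))<x+n\big(\tau^p(\sigma+r)^p-\theta_*\tau r\big).$$

Using $u_0+r$ gives the same bound for $\psi_-$. The two left-hand sides have a nonnegative sum, so

$$\theta_*r\le\inf_{\tau>0}\Big\{\frac x{n\tau}+\tau^{p-1}(\sigma+r)^p\Big\}=p^{1/p}q^{1/q}(\sigma+r)\Big(\frac xn\Big)^{1/q}.$$

Since $p^{1/p}q^{1/q}/\theta_*=c_p$, this says that $r\le h_n(\sigma+r)$. ∎

#### 3.3.2 Proof of Theorem 3

Necessity is Theorem 1. For sufficiency, fix $\eta\in(0,1]$. For each $\nu\in\mathcal L$, the following hold almost surely:

- $n^{-1/p}\max_{i\le n}|X_i|\to0$, by the Borel–Cantelli lemma;
- $n^{1/q}(\bar X_n-m(\nu))\to0$, by the Marcinkiewicz–Zygmund strong law;
- $\hat s_n\to s(\nu)$, by the ordinary strong law and Minkowski's inequality.

So all large $n$ are quiet, and $n^{1/q}R_n\to w(s(\nu))+5\eta$, whatever the values of $\varepsilon$ and $n_0$. It remains to choose them so that coverage holds for all $\nu$.

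We choose parameters in the following order, and none of them depends on $\nu$.

1. Take $\omega\in(0,1)$ such that $|w(s)-w(s')|\le\eta$ whenever $|s-s'|\le2\omega$.
2. Take $\Lambda\ge1$ large, and set $N=(\Lambda/\eta^q)^{1/(q-1)}$.
3. Take $A\ge2$ with $A^{1-p}+\Lambda/A\le\min\{\eta,\omega\}$.
4. Take $\varepsilon<A^{-6N}/2$ small, and then $n_0$ large.

Below, $K_p$ denotes constants depending only on $p$. By translation we may assume that $m(\nu)=0$. *Block $j$* is the set of times $2^{j-1}<n\le2^j$, for $j\ge0$. For $n$ in block $j$, put $y_n=\varepsilon2^{j/p}$, so that $\varepsilon n^{1/p}\le y_n\le2\varepsilon n^{1/p}$. Define

$$T_n=\mathbb E\big[|X|;|X|>y_n\big],\qquad\Lambda_n=n\,\mathbb P(|X|>y_n),\qquad\bar s_n=1-\mathbb E\big[|X|^p;|X|\le y_n\big].$$

Let $Q_n=\{\max_{i\le n}|X_i|\le y_n\}$. Then $\mathbb P(Q_n)\le e^{-\Lambda_n}$.

**Controlling the small observations.** Let $\mathcal G$ be the event that $|X_1|\le\varepsilon n_0^{1/p}/2$ and that, for all $n$,

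$$\Big|\frac1n\sum_{i\le n}X_i\mathbf 1\{|X_i|\le y_n\}-\mathbb E\big[X;|X|\le y_n\big]\Big|\le\eta n^{-1/q},$$

$$\Big|\frac1n\sum_{i\le n}|X_i|^p\mathbf 1\{|X_i|\le y_n\}-(1-\bar s_n)\Big|\le\omega.$$

Apply Markov's inequality to $X_1$ and Kolmogorov's maximal inequality in each block. This gives

$$\mathbb P(\mathcal G^c)\le\frac4{\varepsilon^pn_0}+\mathbb E\sum_{j\ge0:\,2^j\ge|X/\varepsilon|^p}\Big(\frac{4X^22^{j(1-2/p)}}{\eta^2}+\frac{4|X|^{2p}2^{-j}}{\omega^2}\Big)\le\frac4{\varepsilon^pn_0}+\frac{K_p\varepsilon^{2-p}}{\eta^2}+\frac{8\varepsilon^p}{\omega^2}.\tag{4}$$

Suppose that $\mathcal G$ holds and that $0\notin C_n$. Then $n$ is quiet, and so $Q_n$ holds. Since $\mathbb EX=0$,

$$|\bar X_n|\le T_n+\eta n^{-1/q}\le(\varepsilon^{1-p}+1)n_0^{-1/q}.$$

The empirical $p$-norms about $0$ and about $\bar X_n$ differ by at most $|\bar X_n|$, and the first is at most $2$. For large $n_0$, this gives $|\hat s_n-\bar s_n|\le2\omega$. As $|\bar X_n|>(w(\hat s_n)+5\eta)n^{-1/q}$, the time $n$ belongs to the deterministic set

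$$\mathcal N=\{n\ge n_0:\ n^{1/q}T_n\ge w(\bar s_n)+3\eta\}.$$

Thus, on $\mathcal G$, a miss at time $n$ requires both $n\in\mathcal N$ and $Q_n$.

This already proves the claim for confidence intervals. Hölder's inequality gives $nT_n^q\le\Lambda_n\bar s_n^{\,q-1}$. If $w(s)^q\ge s^{q-1}L$ for all $s$, then $\Lambda_n\ge L+\eta^q$ on $\mathcal N$. The probability of a miss at time $n$ is then at most $\delta e^{-\eta^q}+\mathbb P(\mathcal G^c)$, which is below $\delta$ for suitable $\varepsilon$ and $n_0$.

From now on assume that $V(w)\le\delta$. We bound the probability of $\bigcup_{n\in\mathcal N}Q_n$.

**Controlling the times with $\Lambda_n>\Lambda$.** Let $z_j=|X|2^{-j/p}$ and $\beta_j=2^j\,\mathbb E\min\{z_j^2,z_j\}$. Because $1<p<2$,

$$\sum_j\beta_j=\mathbb E\Big[|X|^p\sum_j\min\{z_j^{2-p},z_j^{1-p}\}\Big]\le K_p.\tag{5}$$

The events $Q_n$ decrease within a block. So in block $j$ we need only consider the first $n\in\mathcal N$ with $\Lambda_n>\Lambda$. Splitting at $z_j=1$ and using the Cauchy–Schwarz inequality,

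$$3\eta\le n^{1/q}T_n\le2^j\,\mathbb E\big[z_j;|X|>y_n\big]\le\beta_j+\sqrt{2\Lambda_n\beta_j}.$$

Hence $\beta_j\ge\eta^2/\Lambda_n$, and

$$\mathbb P(Q_n)\le\beta_j\eta^{-2}\Lambda_ne^{-\Lambda_n}\le\beta_j\eta^{-2}\Lambda e^{-\Lambda}.$$

By (5), these times contribute at most $K_p\eta^{-2}\Lambda e^{-\Lambda}$ in total.

**Controlling the remaining times.** Let $\mathcal N'=\{n\in\mathcal N:\Lambda_n\le\Lambda\}$, which we may assume is nonempty. For $n\in\mathcal N'$, define the window $W_n=[n^{1/p}/A,\,An^{1/p}]$. It lies above $y_n$. Put

$$\pi_n=\mathbb P(|X|\in W_n),\qquad b_n=\mathbb E\big[|X|^p;|X|\in W_n\big],\qquad s'_n=1-\mathbb E\big[|X|^p;|X|<n^{1/p}/A\big].$$

Values above the window contribute at most $A^{1-p}n^{-1/q}$ to $T_n$. Values between $y_n$ and the window contribute at most $(\Lambda/A)n^{-1/q}$. Also, $|s'_n-\bar s_n|\le\Lambda/A^p\le\omega$. Hence

$$n^{1/q}\,\mathbb E\big[|X|;|X|\in W_n\big]\ge w(s'_n)+\eta.$$

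By Hölder's inequality,

$$n\pi_n\,b_n^{q-1}\ge w(s'_n)^q+\eta^q.\tag{6}$$

Since $n\pi_n\le\Lambda$, it follows that $b_n\ge1/N$. So at most $N$ windows can be pairwise disjoint. Every window meets a member of a maximal disjoint family. The union of all windows therefore has length at most $6N\log A$ on the logarithmic scale, and has $k\le N$ connected components $I_1<\dots<I_k$.

Let $n_i$ be the first time in $\mathcal N'$ whose window lies in $I_i$. If $W_n\subset I_i$, then $y_n\le2\varepsilon\sup I_i<\inf I_i$. In that case $Q_n$ is contained in

$$E_i=\{|X_t|\notin W_{n_i}\text{ for all }t\le n_i\}.$$

Set $s_i=s'_{n_i}$ for $i\le k$, and $s_{k+1}=0$. Then $s_i-s_{i+1}\ge b_{n_i}>0$, so this is a chain as in (2). Let $f_i$ be the exponential in its $i$-th factor, and let $\gamma=e^{-\eta^q}$. By (6),

$$\mathbb P(E_i)\le e^{-n_i\pi_{n_i}}\le\gamma f_i.$$

The events $E_i$ are almost independent. For a given $t$, consider the indicators of $\{|X_t|\in W_{n_i}\}$ over those $i$ with $n_i\ge t$. At most one of them is nonzero. Their joint law is therefore within total variation distance $\big(\sum_{i:n_i\ge t}\pi_{n_i}\big)^2$ of the product of its marginals. Since $\sum_i\pi_{n_i}\le N\Lambda/n_0$ and $\sum_in_i\pi_{n_i}\le N\Lambda$, these distances sum over $t$ to at most $N^2\Lambda^2/n_0$.

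Using $1-\gamma f\ge(1-f)^\gamma$ and $V(w)\le\delta$, we get

$$\mathbb P\Big(\bigcup_iE_i\Big)\le1-\prod_i(1-\gamma f_i)+\frac{N^2\Lambda^2}{n_0}\le1-(1-\delta)^\gamma+\frac{N^2\Lambda^2}{n_0}.$$

**Combining the bounds.** The probability of ever missing the mean is at most

$$1-(1-\delta)^\gamma+\frac{K_p\Lambda e^{-\Lambda}}{\eta^2}+\mathbb P(\mathcal G^c)+\frac{N^2\Lambda^2}{n_0}.$$

Since $\gamma<1$, we have $1-(1-\delta)^\gamma<\delta$. By (4), choosing $\Lambda$, then $\varepsilon$, then $n_0$ makes the total strictly smaller than $\delta$. ∎

Because the last inequality is strict, Slack-CS can be intersected with $\mathrm{KL}_{\inf}$-CS run at a small level. The result attains the same profile, and also has half-width $O(n^{-1/q})$ on every sample path.

### 3.4 Comparison with median-of-means

The order $(L/n)^{1/q}$ can be obtained from classical tools. In block $j$, split the centred observations at magnitude $2^{j/p}$. Apply Kolmogorov's inequality to the small parts and Markov's inequality to the large parts. For $t\ge1$, this gives a maximal form of the Marcinkiewicz–Zygmund law:

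$$\mathbb P\Big(\sup_nn^{1/q}|\bar X_n-m(\nu)|>t\Big)\le\frac{16}t\sum_j\beta_j\le\frac{K_p}t.$$

Now deal the observations in turn to $k=\lceil8L\rceil$ streams, and take $t=4K_p$. By Hoeffding's inequality, with probability at least $1-\delta$ most streams obey this bound forever. The median of their running means then has error at most $4K_p(2k/n)^{1/q}$ for all $n\ge k$.

This constant is large, and it diverges as $p\to2$. In Theorem 2 the leading constant is optimal, and the singularity at $p=2$ enters only through a term $\log(1/(2-p))$ in the threshold.

## 4 Conclusion

For i.i.d. data with a bounded moment of order $p<2$, validity at all times does not increase the leading term of the worst-case width. This holds for deterministic widths as $\delta\to0$, and for asymptotic radii at each fixed $\delta\le1/e$. The remaining cost is in adapting to the slack, and the condition $V(w)\le\delta$ describes it exactly. We end with three remarks.

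- Coverage is non-asymptotic for both procedures, but we have not optimized the factor $10^4x^4$ in Proposition 6. The parameters $\varepsilon$ and $n_0$ given by our proof are also very conservative. Practical tuning needs further work.
- Attainability allows an arbitrarily small $\eta$ in (1). We do not know whether $\eta=0$ is possible when $V(w)=\delta$.
- It would be interesting to find the analogue of (2) for random vectors, and for moment functions other than powers.

## Appendix A. Towards proving Proposition 6

By Ville's inequality, a nonnegative supermartingale started at $1$ reaches $H$ with probability at most $1/H$. That bound cannot be summed over infinitely many scales. The next lemma improves it when the fluctuations are small compared with the drift.

**Lemma 7.** *Let $G,G_1,G_2,\dots$ be i.i.d. and nonnegative, with $\mathbb EG\le(1-\rho)c$ for some $c\ge1$ and $\rho\in(0,1)$. Let $D=\sqrt G-1$. For $H\ge4$,*

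$$\mathbb P\Big(\exists n:\prod_{i\le n}\frac{G_i}c\ge H\Big)\le\frac{16}{\rho H}\,\mathbb E\min\{D^2,\sqrt H|D|\}.$$

*Proof.* Let $U_n=\prod_{i\le n}\sqrt{G_i/c}$, with $U_0=1$. Then $\mathbb EU_n^2\le(1-\rho)^n$. Hence $\sum_n\mathbb EU_n^2\le1/\rho$ and $\sum_n\mathbb EU_n\le2/\rho$.

Write $D=D'+D''$, where $D''=D\,\mathbf 1\{D>\sqrt H\}\ge0$, and do the same for each $i$. Since $\mathbb E\sqrt{G/c}\le1$,

$$\sqrt c\,(U_n-1)\le\sum_{i\le n}U_{i-1}(D_i-\mathbb ED)\le\sum_{i\le n}U_{i-1}(D'_i-\mathbb ED')+\sum_{i\le n}U_{i-1}D''_i.$$

If $U_n\ge\sqrt H$, then one of the last two sums is at least $\sqrt H/4$.

The first sum is a martingale whose second moment is at most $\mathbb E[D'^2]/\rho$. By Doob's inequality, it ever reaches this level with probability at most $16\,\mathbb E[D'^2]/(\rho H)$. The second sum is nondecreasing. By Markov's inequality, it ever does so with probability at most $8\,\mathbb E[D'']/(\rho\sqrt H)$.

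Finally, $D\ge-1$ gives $D'^2+\sqrt HD''=\min\{D^2,\sqrt H|D|\}$. ∎

### A.1 Proof of Proposition 6

Let $Y_i=X_i-m(\nu)$ and $t=1/x$, so that $B=1+9t\le2$. If $\lambda\in\mathcal R_B$ has $\lambda_2=0$, then $g_\lambda\equiv1$. We split the other dual variables into two groups.

**Large multipliers: $\lambda_2\ge1/(1+B)$.** Here we use the mixture argument of Agrawal, Koolen and Juneja (2020) and Agrawal, Juneja and Koolen (2021); see also Blum and Kalai (1999).

These $\lambda$ form a compact convex region of positive area. Let $M_n$ be the average of $\prod_{i\le n}g_\lambda(Y_i)$ over it. Shrink the region by the factor $1/(n+1)$ towards a maximizer of the product. Each factor is affine and nonnegative in $\lambda$. On the shrunken region, the product is therefore at least $(n/(n+1))^n\ge1/e$ times its maximum. So the maximum is at most $e(n+1)^2M_n$.

In this region $\mathbb Eg_\lambda(Y)\le1/(1+4.5t)$, so $(1+4.5t)^nM_n$ is a supermartingale. Also,

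$$(1+4.5t)^n\ge e^{3.6tn}\ge(1+1.8tn)^2\ge e\,t^2(n+1)^2.$$

By Ville's inequality, the maximum ever reaches $e^x$ with probability at most $x^2e^{-x}$.

**Small multipliers: $0<\lambda_2<1/(1+B)$.** Put $a=\lambda_2/(1-\lambda_2B)\in(0,1)$. Then

$$g_\lambda=\frac{G_{\theta,a}}{1+aB},\qquad G_{\theta,a}(y)=1+\theta a^{1/p}y+a|y|^p,$$

for some $\theta$ in the interval $\Theta=\{\theta:1+\theta z+|z|^p\ge0\text{ for all }z\}$. We have $[-1,1]\subset\Theta\subset[-2,2]$.

Let $F_n(\theta,a)=\sum_{i\le n}\log G_{\theta,a}(Y_i)$, which is concave in $\theta$. Suppose that

$$F_n(\theta,a)\ge x+n\log(1+aB).$$

We move $(\theta,a)$ to a grid that does not depend on $n$. Let $a_j=(1+t)^{-j}$ for $j\ge0$, and pick $a_j\in[a,(1+t)a]$. Then $\theta_1=\theta(a/a_j)^{1/p}$ lies in $\Theta$, and $F_n(\theta_1,a_j)\ge F_n(\theta,a)$.

Since $z^2\le|z|^p+|z|^{2p}$, we have $G_{1,a_j}G_{-1,a_j}\ge1$. Also $G_{0,a_j}\ge1$. By concavity, $F_n(\cdot,a_j)\ge0$ on $J$, where $J$ is either $[0,1]$ or $[-1,0]$.

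By concavity again, $F_n(\cdot,a_j)\ge(1-t)F_n(\theta_1,a_j)$ on $(1-t)\theta_1+tJ$. This closed interval has length $t$, so it contains a point $\theta'\in t\mathbb Z\cap\Theta$. Moreover,

$$\log(1+aB)-\log\big(1+a_j(1+t)\big)\ge\frac{a\big(B-(1+t)^2\big)}3\ge2at\ge t\log(1+aB).$$

With $H=e^{x-1}$, we conclude that

$$\prod_{i\le n}\frac{G_{\theta',a_j}(Y_i)}{1+a_j(1+t)}\ge H.\tag{7}$$

**Summing over the grid.** Fix $(\theta',j)$. Since $\mathbb EG_{\theta',a_j}(Y)\le1+a_j$, Lemma 7 applies with $c=1+a_j(1+t)\le3$ and $\rho=a_jt/3$.

Put $z=a_j|Y|^p$. We have $|G-1|\le3\max\{z^{1/p},z\}$ and $|D|\le\min\{|G-1|,|G-1|^{1/2}\}$. Therefore

$$\min\{D^2,\sqrt H|D|\}\le9z\,\varphi(z),\qquad\varphi(z)=\min\big\{z^{2/p-1},\,1,\,\sqrt{H/z}\big\}.$$

So (7) holds for some $n$ with probability at most

$$\frac{432x}H\,\mathbb E\big[|Y|^p\varphi(a_j|Y|^p)\big].$$

The function $\varphi$ is unimodal with maximum $1$, and

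$$\int_0^\infty\varphi(z)\frac{dz}z=\frac p{2-p}+\log H+2=x+\frac2{2-p}.$$

On the logarithmic scale, the $a_j$ have spacing $\log(1+t)\ge1/(x+1)$. Thus, for every value of $Y$,

$$\sum_j\varphi(a_j|Y|^p)\le1+(x+1)\Big(x+\frac2{2-p}\Big)\le\frac{1.5x^2}{2-p}.$$

There are at most $5x$ values of $\theta'$, and $\mathbb E|Y|^p\le1$. The two groups together contribute at most

$$x^2e^{-x}+\frac{3240e\,x^4}{2-p}e^{-x}\le\frac{10^4x^4}{2-p}e^{-x}.\qquad∎$$

## Appendix B. Lower bounds for i.i.d. data

### B.1 Proof of Theorem 1

We iterate the rare-atom construction used at a single sample size by Bubeck et al. (2013) and Devroye et al. (2016). Fix $\eta>0$, a confidence sequence satisfying (1), and a chain $s_1>\dots>s_{k+1}$. Put

$$b_i=s_i-s_{i+1},\qquad\Lambda_i=\frac{(w(s_i)+3\eta)^q}{b_i^{q-1}}.$$

Let $\nu_1$ be uniform on $\pm(1-s_1)^{1/p}$. Suppose that $\nu_i$ has finite support, mean $\mu_i$ and slack $s_i$. For large $n$, let $\pi=\Lambda_i/n$, and consider

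$$\nu_{i+1}=(1-\pi)\nu_i+\pi\,\delta_{\mu_i+y},$$

where $\delta_z$ is the point mass at $z$. Its central moment is

$$(1-\pi)\,\mathbb E_{\nu_i}|X-\mu_i-\pi y|^p+\pi(1-\pi)^py^p.$$

This is continuous and unbounded in $y$, and it is below $1-s_{i+1}$ at $y=0$. Choose $y>0$ so that it equals $1-s_{i+1}$.

As $n\to\infty$, the quantity $\pi y^p$ stays bounded. Hence $\pi y\to0$, and then $\pi y^p\to b_i$. Consequently,

$$n^{1/q}(\mu_{i+1}-\mu_i)=n^{1/q}\pi y\to w(s_i)+3\eta.$$

Starting from $n_0=0$, we can therefore choose $n=n_i>n_{i-1}$, with $\pi_i=\Lambda_i/n_i$, so large that:

- **(a)** under $\nu_i$, we have $R_{n_i}<\mu_{i+1}-\mu_i$ with probability at least $1-\eta/k$;
- **(b)** $n_{i-1}\pi_i\le\eta/k$;
- **(c)** $(1-\pi_i)^{n_i}\ge e^{-\Lambda_i}-\eta/k$.

Now couple the samples. Let $X^{(1)}_t$ be i.i.d. from $\nu_1$, and let $\xi_{t,i}$ be independent Bernoulli$(\pi_i)$ variables. Set $X_t^{(i+1)}$ equal to the $i$-th added atom if $\xi_{t,i}=1$, and to $X_t^{(i)}$ otherwise. Then $X^{(i)}$ is an i.i.d. sample from $\nu_i$. The events

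$$E_i=\{\xi_{t,i}=0\text{ for all }t\le n_i\}$$

are independent.

By (a) and (b), the following both hold outside an event of probability at most $2\eta$. For every $i$, the interval computed from $X^{(i)}$ at time $n_i$ lies strictly below $\mu_{i+1}$. For every $l$, we have $\xi_{t,l}=0$ for all $t\le n_{l-1}$.

If in addition $E_i$ occurs, then $X^{(k+1)}$ agrees with $X^{(i)}$ up to time $n_i$. Its interval then misses $\mu_{k+1}\ge\mu_{i+1}$. Coverage under $\nu_{k+1}$, together with (c), gives

$$\delta\ge1-\prod_i(1-e^{-\Lambda_i})-3\eta.$$

Letting $\eta\to0$ proves that $V(w)\le\delta$.

For $k=1$, the argument uses coverage only at time $n_1$, so it applies to confidence intervals. Taking $s_1=s$ and $s_2=0$ gives $\exp(-w(s)^q/s^{q-1})\le\delta$. ∎

### B.2 Optimality of $c_p$

For completeness we give the three-point argument for this result of van Parys and Zwart (2026). Let $b=\sqrt{p(2-p)}$, $\pi=\Lambda/n$ and $y=1/(\pi^{1/p}+\pi)$. Let $\kappa_\pm$ put mass $1-\pi$ at $0$, mass $\pi(1\pm b)/2$ at $y$, and mass $\pi(1\mp b)/2$ at $-y$. Both lie in $\mathcal L$ by Minkowski's inequality. Their means are $\pm(1+o(1))\,b(\Lambda/n)^{1/q}$.

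Samples containing equally many $y$'s and $-y$'s have the same probability under both laws. As $n\to\infty$, their total probability tends to

$$e^{-\Lambda}\sum_{l\ge0}\frac{((p-1)\Lambda/2)^{2l}}{(l!)^2}=e^{-(2-p)\Lambda+o(\Lambda)}.$$

This exceeds $2\delta$ for some $\Lambda=(1-o(1))L/(2-p)$, as $\delta\to0$. On at least one such sample, the interval must then contain both means. Its half-width is at least $(1-o(1))\,b(2-p)^{-1/q}(L/n)^{1/q}$, and $b(2-p)^{-1/q}=c_p$. ∎

## Appendix C. Proof of Corollary 4

Let $h$ be a positive, nonincreasing probability density on $(0,1]$. Then $sh(s)\le1$, so

$$\ell(s):=\log\frac1{\delta sh(s)}\ge1.$$

Put $w(s)=s^{1/p}\ell(s)^{1/q}$ and $w(0)=0$. For a chain as in (2), let $b_i=s_i-s_{i+1}$, and let $f_i$ be the exponential in the $i$-th factor. Since $s_i/b_i\ge1$ and $q>2$,

$$f_i\le e^{-\ell(s_i)s_i/b_i}\le e^{-\ell(s_i)}\frac{b_i}{s_i}=\delta b_ih(s_i)\le\delta\int_{s_{i+1}}^{s_i}h.$$

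Summing over $i$ gives $V(w)\le\delta$. For both choices of $h$ below, $w$ is continuous, so Theorem 3 applies.

For the first part, take $h\equiv1$. Then

$$w(s)^q\le sL+s\log(1/s)\le sL+1-s\le L,$$

with equality at $s=1$. Theorem 1 at $s=1$ shows that no smaller maximum is possible.

For the second part, take $h(s)=(\log3)/(su\log^2u)$, where $u=3+\log(1/s)$. This integrates to $1$. It is nonincreasing, because $1/u+2/(u\log u)\le1$ for $u\ge3$. Here $\ell(s)\sim\log\log(1/s)$, so the ratio converges to $1$.

Conversely, suppose that $w(s)^q\le\kappa s^{q-1}\log\log(1/s)$ for all small $s$, where $\kappa<1$. Choose $\rho\in(0,1)$ with $\kappa(1-\rho)^{1-q}\le1$, and let $s_i=\rho^i$. Then $f_i\ge1/(i\log(1/\rho))$ for large $i$. So $\sum_if_i=\infty$ and $V(w)=1$, and $w$ is not attainable. ∎

## Appendix D. Proof of Proposition 5

We use disjoint first-failure events, in the manner of Farrell (1964). Let $n_1=0$. For $j\ge2$, put

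$$n_j=j!,\qquad\pi_j=\frac{\log j}{n_j},\qquad y_j=\frac1{\pi_j^{1/p}+\pi_j},\qquad d_j=\pi_jy_j.$$

The $d_j$ decrease, and $d_j\sim(\log\log n_j/n_j)^{1/q}$. If the claim fails, then $2\bar r_{n_j}<d_j$ for all large $j$.

Under $P_0$, let $X_t=-d_i+y_i\xi_t$ for $n_{i-1}<t\le n_i$, where the $\xi_t$ are independent Bernoulli$(\pi_i)$ variables. Every $X_t$ has mean $0$.

Under $P_j$, replace $\pi_i$ by $\pi_i(1-d_j/d_i)$ for $i<j$, and set $X_t=-d_j$ for $t>n_{j-1}$. Every $X_t$ then has mean $-d_j$. All these laws lie in $\mathcal L$, because their central $p$-norms are at most $\pi_i^{1/p}y_i+\pi_iy_i=1$.

Bounding KL by $\chi^2$, the divergence $\mathrm{KL}(P_j,P_0)$ on the first $n_{j-1}$ observations is at most

$$2\log j\sum_{i<j}(d_j/d_i)^2=O\big(j^{-2/q}\log j\big)\to0.$$

Let $S_j$ be the event that $X_t=-d_j$ for all $n_{j-1}<t\le n_j$. By Pinsker's inequality, the laws of the first $n_j$ observations under $P_j$ and under $P_0(\cdot\mid S_j)$ are at total variation distance $o(1)$.

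The events

$$\mathcal D_j=\{0\in C_n\text{ for all }n\le n_{j-1},\ \ 0\notin C_{n_j}\}$$

are disjoint. Under $P_j$, the first condition has probability at least $1-\delta-o(1)$, by coverage under $P_0$. For large $j$, the second holds whenever $-d_j\in C_{n_j}$. So $P_j(\mathcal D_j)\ge1-2\delta-o(1)$, and

$$P_0(\mathcal D_j)\ge P_0(S_j)\,(1-2\delta-o(1))\ge\frac{1-2\delta-o(1)}j.$$

The right-hand side is not summable, which is a contradiction. ∎
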